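# How Proofs of Query Answers Grow with the Data: A Decidable Trichotomy for Horn-ALCHOI

Claude

*Autonomous unpublished manuscript*

**Abstract.** An answer to an ontology-mediated query can be explained by a proof that follows the construction of the universal model. We ask how the smallest such proofs grow, in the worst case, when the ontology and query are fixed and the number $n$ of facts increases. For every normalized Horn-$\mathcal{ALCHOI}$ ontology and conjunctive query, the tree size is bounded, or between linear and polynomial, or at least $2^{n^\varepsilon}$ for some $\varepsilon>0$. Proof size and domain size are bounded in the first case and $\Theta(n)$ in the other two. Given the ontology, query and data signature, deciding which case holds is ExpTime-complete for instance queries and 2ExpTime-complete for conjunctive queries. For instance queries in $\mathcal{EL}$, an exponential blow-up can either be removed by naming conjunctions, or it affects every sound deriver whose inferences mention boundedly many individuals. The gap above polynomial growth also holds for constant-free monadic Datalog, where it comes with a decision procedure for the polynomial fringe property.

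## 1 Introduction

In *ontology-mediated query answering*, a database is queried together with background knowledge, often written in a description logic (DL) [5]. For Horn DLs, all answers can be read off a single universal model. The ontology and query are usually small and stable, while the data is large and changing. This has motivated the study of individual ontology-mediated queries (OMQs), for example of their first-order rewritability [8] and their data complexity [19].

*Proofs* explain why an answer holds [2, 10]. Alrabbaa, Borgwardt, Koopmann and Kovtunova [1] introduced a deriver $\mathfrak D_{sk}$ for Horn-$\mathcal{ALCHOI}$ whose proofs follow the universal model. They measure a proof by its *size*, its *domain size* and its *tree size*. The last measure matters because proofs are commonly displayed as trees. They bound these measures for entire logics, and exhibit one $\mathcal{EL}$ ontology whose tree proofs are exponential in the data. An engineer, however, wants to know how explanations scale for the ontology at hand. We therefore ask which kinds of growth a single OMQ can have, and whether one can tell them apart before seeing any data.

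**Example 1.** Consider the query $A(a)$ and the axiom $\exists r.A\sqcap\exists s.A\sqsubseteq A$. On a path whose edges all carry both $r$ and $s$, the tree size doubles at each step [1]. If we add $\exists r.A\sqsubseteq A$, every answer has a proof along a single path, and the growth is linear. If we add $\exists r.\top\sqsubseteq A$, it is constant. So an expensive axiom does harm only if some data leaves no cheaper alternative.

We show that every OMQ belongs to one of the three columns of Table 1, and that its column is computable. In particular, growth such as $n^{\log n}$ is impossible. The main idea is to measure how deeply a proof branches, by its *rank*. Any ABox that forces rank $k$ can be replaced by one of size polynomial in $k$. The new ABox then forces tree size exponential in $k$.

| Measure | UCQ-rewritable | Not rewritable, bounded rank | Unbounded rank |
|---|---|---|---|
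| Domain size [Th. 3] | $O(1)$ | $\Theta(n)$ | $\Theta(n)$ |
| Proof size [Th. 3] | $O(1)$ | $\Theta(n)$ | $\Theta(n)$ |
| Tree size [Th. 5] | $O(1)$ | $\Omega(n)$ and $n^{O(1)}$ | $\ge 2^{n^\varepsilon}$ and $2^{O(n)}$ |

*Table 1: Worst-case growth of optimal proofs for a fixed Horn-$\mathcal{ALCHOI}$ OMQ.*

The closest classification is the $\mathsf{AC}^0$/NL/P trichotomy of Lutz and Sabellek for $\mathcal{EL}$ [19]. It concerns the cost of evaluation, and it does not determine the size of proofs (Example 2). Our trichotomy also covers inverse roles and nominals, and Theorem 8 connects the two. Arpasi, Bednarczyk and Ortiz [4] limit branching syntactically, through a stratification that guarantees NL data complexity.

For Datalog, having polynomial proof trees is the *polynomial fringe property* of Ullman and Van Gelder [24]. It has been used to classify programs with one chain rule [3] and to build shallow provenance circuits [15]. We know of no earlier gap theorem or decision procedure for it in the monadic case. With binary recursion, intermediate growth does occur [22].

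The main text gives the ideas, and the appendix contains the proofs.

## 2 Preliminaries

**Logics.** A (normalized) *Horn-$\mathcal{ALCHOI}$ TBox* $\mathcal T$ is a finite set of axioms
$$A\sqsubseteq B,\quad A\sqcap A'\sqsubseteq B,\quad \exists R.A\sqsubseteq B,\quad A\sqsubseteq\exists R.B,\quad A\sqsubseteq\{o\},\quad R\sqsubseteq S.$$
Here $A,A',B$ are concept names or $\top$, and $R,S$ are role names or their inverses. The individual name $o$ is a *nominal*. We write $A\sqsubseteq\forall R.B$ as $\exists R^-.A\sqsubseteq B$. The logic $\mathcal{ELI}$ has the first four forms, and $\mathcal{EL}$ has these without inverses.

Axioms are read as rules, with $A\sqsubseteq\{o\}$ meaning $A(x)\to x=o$. In the Skolemization $\mathcal T^s$, each axiom $A\sqsubseteq\exists R.B$ becomes $A(x)\to R(x,f(x))\wedge B(f(x))$, with its own function symbol $f$.

**Query Answering.** An *OMQ* is a triple $Q=(\mathcal T,\Sigma,q)$, where $\Sigma$ is a finite signature and $q$ is a Boolean conjunctive query (CQ). As in [1], the answer to be explained has already been substituted into $q$. An *instance query* (IQ) has the form $A(a)$. A *$\Sigma$-ABox* is a finite set of facts over $\Sigma$. We call $Q$ *UCQ-rewritable* if some finite union of CQs holds in exactly those $\Sigma$-ABoxes $\mathcal A$ for which $\mathcal T\cup\mathcal A\models q$.

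**Proofs.** A proof in $\mathfrak D_{sk}$ is a finite acyclic hypergraph that derives $q$ from $\mathcal T^s\cup\mathcal A$ by four schemas:

- **(MP)** derives a head atom of a ground instance of a rule from the rule and its body atoms.
- **(E)** uses an equality to replace an argument of an atom, which may itself be an equality.
- **(C)** conjoins ground atoms.
- **(G)** generalizes a ground conjunction to a CQ.

The deriver is sound and complete [1]. The *size* of a proof counts its vertices, the *domain size* its ground terms, and the *tree size* the vertices of its unraveling.

**Remark.** We fix three conventions.

(a) As in [1], $\bot$ is not used.

(b) The atom $\top(t)$ may be a leaf for any ground term $t$.

(c) Equalities are symmetric, and (E) replaces one argument at a time. This reading is needed to prove $r(a,o)$ from $r(a,a)$ and $a=o$. Without nominals, (E) never applies.

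**Definition 1.** For an OMQ $Q$, let $\gamma_t(n)$ be the least number such that $q$ has a proof of at most this tree size from every $\Sigma$-ABox $\mathcal A$ with $|\mathcal A|\le n$ and $\mathcal T\cup\mathcal A\models q$. Define $\gamma_s$ and $\gamma_d$ in the same way for size and domain size.

All asymptotic constants may depend on $Q$. Logarithms are binary.

## 3 Ranking Derivations

A rooted tree is *marked* if every inner node has one *main* child. Its other children are *side* children. The *rank* of a marked tree is the largest number of side children on a branch. The least rank over all markings is the Strahler number [14]. Its relation to size is folklore.

**Lemma 1.**

1. *A tree with $s$ nodes has a marking of rank at most $\log s$.*
2. *Consider ground rules over $N$ atoms, each with at most $d\ge1$ premises, counting repetitions. An atom with a derivation tree of rank $k$ has one with at most $(dN)^{k+1}$ nodes.*

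A universal model has infinitely many atoms, so we first pass to a simpler kind of rules.

**Definition 2.** A *program* $\Pi$ has finitely many role names and finitely many unary and nullary predicates. Some predicates are *input* predicates. There is a nullary input predicate $\mathsf{true}$ and a nullary predicate $\mathsf{goal}$. Rules have two forms:

- *edge rules* $P(x)\leftarrow R(x,y),P'(y)$, where $R$ is a role name or its inverse;
- *local rules* $\alpha\leftarrow\beta\mid\Gamma$, where $\alpha$, $\beta$ and the members of the set $\Gamma$ are nullary atoms or unary atoms in $x$.

A *database* $D$ has a finite nonempty domain and a set of facts over the role names and input predicates, including $\mathsf{true}$.

Derivations in $D$ are marked trees. For a local rule, $\beta$ is the main child and the members of $\Gamma$ are the side children. For an edge rule, the role fact must be in $D$, and $P'(y)$ is the only child. The rank $\mathrm{rk}_D(\alpha)$ of a ground atom is the least rank of its derivations, or $\infty$ if it has none. We say that $\Pi$ has *bounded rank* if the finite values of $\mathrm{rk}_D(\mathsf{goal})$ are bounded.

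The *girth* of $D$ is the length of a shortest cycle in the undirected multigraph of its role facts. Loops and parallel edges count as cycles. A database without cycles is a *forest*.

**Lemma 2.** *For every Horn-$\mathcal{ALCHOI}$ OMQ $Q$, there are a program $\Pi_Q$ and constants $c,g$ with the following properties. Each database $D$ represents a $\Sigma$-ABox $\mathcal A_D$, with one fact for each fact of $D$ other than $\mathsf{true}$. Let $m$ be the number of elements of $D$.*

*(a) If $\mathrm{rk}_D(\mathsf{goal})=k<\infty$, then $q$ has a proof from $\mathcal A_D$ of size and domain size at most $cm$, and a proof of tree size at most $(cm)^{k+1}$. A derivation of $\mathsf{goal}$ of depth $h$ yields a proof of tree size at most $c^{h+1}$.*

*(b) Let $D$ have girth greater than $g$. A proof of $q$ from $\mathcal A_D$ of tree size $s$ yields a derivation of $\mathsf{goal}$ of rank at most $\log(cs)$ and depth at most $cs$. If $\mathcal T$ has no nominals, a proof of depth $h$ yields a derivation of depth at most $c(h+1)$.*

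*(c) Let $\mathcal A$ be a $\Sigma$-ABox with $\mathcal T\cup\mathcal A\models q$. Up to a permutation of the names outside $Q$, it equals $\mathcal A_D$ for some $D$ with at most $2|\mathcal A|+1$ elements in which $\mathsf{goal}$ is derivable.*

*The program has at most $p$ predicates and role names and is computable in time $2^{\mathrm{poly}(p)}$. Here $p$ is polynomial in $|Q|$ for IQs and exponential for CQs.*

An ordinary Datalog rewriting does not suffice here, because it only preserves answers. A detour through anonymous elements may use a premise twice, and under recursion this separates linear from exponential growth. The main premise of a local rule records a premise that is needed only once.

## 4 Classifying the Growth of Good Proofs

### 4.1 Proof Size and Domain Size

For these measures, Lemma 2 gives a linear upper bound. A matching lower bound comes from ABoxes in which every fact is needed.

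**Theorem 3.** *Let $Q$ be a Horn-$\mathcal{ALCHOI}$ OMQ. If $Q$ is UCQ-rewritable, then $\gamma_s$, $\gamma_d$ and $\gamma_t$ are bounded. Otherwise, $\gamma_s$ and $\gamma_d$ are in $\Theta(n)$, and $\gamma_t$ is in $\Omega(n)$.*

### 4.2 A Gap for Tree Size

Unbounded rank does not obviously force large proofs. A database that needs rank $k$ might itself have $2^k$ facts, as a complete binary tree does. We need much smaller witnesses.

We obtain them by merging elements whose atoms have the same ranks up to $k$. This is a filtration in the sense of modal logic, and it leaves only polynomially many classes. Merging may create new matches of $q$, so we then remove short cycles, in the spirit of Feder and Vardi [16]. The matrix groups of Margulis [20] do this at polynomial cost.

**Lemma 4.** *For every program $\Pi$ and every $g\ge1$, there is a $d$ such that the following holds for all $k$. If $k\le\mathrm{rk}_D(\mathsf{goal})<\infty$ for some $D$, then this also holds for some $D$ of girth greater than $g$ with at most $(k+2)^d$ facts.*

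Together with Lemma 2, this gives the main result.

**Theorem 5.** *Every Horn-$\mathcal{ALCHOI}$ OMQ $Q$ satisfies exactly one of the following.*

1. *$Q$ is UCQ-rewritable, and $\gamma_t$ is bounded.*
2. *$\gamma_t$ is in $\Omega(n)$ and in $n^{O(1)}$.*
3. *$\gamma_t$ is in $2^{O(n)}$, and there is an $\varepsilon>0$ with $\gamma_t(n)\ge2^{n^\varepsilon}$ for all large $n$.*

*Case 3 holds iff $\Pi_Q$ has unbounded rank. In the other cases, $Q$ can be evaluated in NL in data complexity.*

One cannot take $\varepsilon=1$, even up to a constant factor in the exponent. The next example adapts Simon's automata with sublinear nondeterminism [23].

**Example 2.** Let $C\sqsubseteq_2B$ abbreviate $C\sqsubseteq B'$, $B'\sqsubseteq B''$ and $B'\sqcap B''\sqsubseteq B$, with $B',B''$ fresh. Using it doubles a tree proof. Take $\Sigma=\{r,s,\mathit{End}\}$, the query $G(a)$, and the axioms
$$\begin{array}{llll}
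\mathit{End}\sqsubseteq A,&\exists r.A\sqsubseteq A,&\exists s.A\sqsubseteq_2A,&A\sqsubseteq G,\\
\mathit{End}\sqsubseteq K,&\exists r.K\sqsubseteq K,&\exists s.K\sqsubseteq K,\\
\exists s.K\sqsubseteq L,&\exists r.L\sqsubseteq_2L,\\
\exists s.L\sqsubseteq M,&\exists r.M\sqsubseteq M,&\exists s.M\sqsubseteq M,&M\sqsubseteq G.
\end{array}$$
The query holds iff a path leads from $a$ to $\mathit{End}$. A proof doubles either at every $s$-edge, or at every $r$-edge between two consecutive $s$-edges of its choice. On a shortest path, one option needs only $O(\sqrt n)$ doublings. On the path labeled $(sr^j)^js$, both need at least $j$. Hence $\gamma_t(n)=2^{\Theta(\sqrt n)}$, although the query is plain reachability.

### 4.3 Deciding the Growth Class

Whether the rank is bounded is a limitedness problem of the kind studied for cost automata on trees [7, 13]. We give a direct proof of the bound that we need. It combines two known techniques: summarizing two-way paths by pairs of states (see [6, 7]) and Bojańczyk's limitedness game [9].

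**Lemma 6.** *For a program with $p$ predicates and role names, one can decide in time $2^{\mathrm{poly}(p)}$ whether it has bounded rank.*

The same test detects Case 1 if every premise is made a side premise. For the lower bounds, we double every inference of a given ontology. By Lemma 4, this moves every non-rewritable OMQ into Case 3.

**Theorem 7.** *Given a Horn-$\mathcal{ALCHOI}$ OMQ, deciding whether $\gamma_t$ is polynomially bounded is ExpTime-complete for IQs and 2ExpTime-complete for CQs. The same holds for deciding whether $\gamma_t$ is bounded. The lower bounds already hold for $\mathcal{EL}$ and $\mathcal{ELI}$, respectively.*

## 5 Changing the Deriver or the Rules

In Example 2, the blow-up comes from the way the ontology is written. One may hope that a better formulation or deriver always helps, such as the derivers with hidden TBox reasoning proposed in [1]. Some limit on single inferences is necessary, since the CQ deriver of [1] obtains small trees by gathering all relevant facts in one label.

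A *tree proof of width $w$* may have arbitrary first-order sentences as labels. Its leaves are ABox facts or consequences of $\mathcal T^s$. Each inference must be sound given $\mathcal T^s$ and mention at most $w$ individual names in total.

**Theorem 8.** *Let $Q=(\mathcal T,\Sigma,G(a))$, where $\mathcal T$ is an $\mathcal{EL}$ TBox.*

1. *If $(\mathcal T,\Sigma,G(x))$ is rewritable into linear Datalog, then $\gamma_t$ is polynomially bounded for a conservative extension of $\mathcal T$ in $\mathcal{EL}$ that introduces names for conjunctions.*
2. *Otherwise, there are $\Sigma$-ABoxes $\mathcal A_n$ with $O(n)$ facts that entail $G(a)$ under $\mathcal T$, such that for all $w$, every tree proof of width $w$ has size $2^{\Omega(n/(w\log n))}$.*

The proof uses the pathwidth characterization and the conjunction gadget of Lutz and Sabellek [19], followed by a pebbling argument familiar from proof complexity.

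The gap itself also extends to rules with cyclic bodies over data of any arity.

**Theorem 9.** *Let $\Delta$ be a monadic Datalog program without constants or built-in predicates. Let $\tau(n)$ be the worst-case size of a smallest proof tree of a derivable atom, over inputs with at most $n$ facts. Then either $\tau(n)\in n^{O(1)}$, or $\tau(n)\ge2^{n^\varepsilon}$ for some $\varepsilon>0$ and all large $n$. One can decide in 2ExpTime which case holds.*

Repeated atoms can be removed from the branches of a proof tree. So the first case is exactly the polynomial fringe property.

The restriction to unary recursion is essential. Pierre and Farinone [22] construct context-free languages of rational index $n^{\Theta(\sqrt{\log n})}$. This index is the worst-case length of a shortest word shared with an $n$-state automaton. Write a grammar in Chomsky normal form as role chain axioms, with start symbol $S$. Then proof trees of $S(a,b)$ are parse trees, and their growth falls inside the gap. Thus Theorem 5 fails for unrestricted role chains.

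## 6 Conclusion

For a fixed Horn-$\mathcal{ALCHOI}$ OMQ, optimal tree proofs have one of three growth behaviors, which can be determined at design time. For instance queries in $\mathcal{EL}$, we also know when a blow-up can be repaired. We have not determined the exact exponents in Cases 2 and 3. We also leave open whether Theorem 8 extends to inverse roles, and whether Theorem 5 extends to number restrictions.

## A Additional Definitions: Unfoldings

A *homomorphism* of databases maps elements to elements and preserves facts. It maps derivations to derivations, so it cannot increase the rank or the least derivation depth of an atom.

A *skeleton* $\pi$ of a program is a finite tree labeled with predicates. Its root is labeled $\mathsf{goal}$, and its leaves carry input predicates. Each inner node is assigned a rule whose head and premises have the predicates of that node and its children.

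The *unfolding* $D_\pi$ gives every node $v$ an element $e(v)$. A child with a unary label under a local rule shares the element of its parent. Every other node gets a fresh element. An edge rule at $v$, with role $R$ and child $w$, contributes the fact $R(e(v),e(w))$. A leaf $v$ labeled $P$ contributes $P(e(v))$, or $P$ if it is nullary. We also include $\mathsf{true}$.

Then $D_\pi$ is a forest in which $\mathsf{goal}$ is derivable. If $\pi$ is the skeleton of a derivation in $D$, then $D_\pi$ maps homomorphically to $D$. Hence *the rank, or the least depth, of $\mathsf{goal}$ is bounded iff it is bounded on unfoldings.*

## B Proof Details

### B.1 Ranking Derivations

**Proof of Lemma 1.** For (1), let the main child be one with a largest subtree. Passing to a side child then at least halves the size.

For (2), follow main children from the root and shortcut repeated atoms. This leaves a path of at most $N$ nodes. Each has at most $d-1$ side derivations, all of rank at most $k-1$. For $k=0$ there are none. For $k>0$, induction gives at most $N(1+(d-1)(dN)^k)\le(dN)^{k+1}$ nodes. ∎

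**Proof of Lemma 2.** Let $\mathsf C$ consist of the individual names in $Q$ and $4|q|$ spare names, where $|q|$ is the number of atoms of $q$. For each $a\in\mathsf C$, we add a fact $N_a(a)$ with a fresh predicate $N_a$. We transform the rules in five steps.

*Step 1: removing equality.* For each nominal $o$, introduce a predicate $E_o$, where $E_o(t)$ stands for $t=o$. For each $X$ that is a concept name or some $E_{o'}$, introduce a nullary predicate $[X,o]$, standing for $X(o)$. Drop (E), replace $A\sqsubseteq\{o\}$ by $A(x)\to E_o(x)$, and add
$$N_o(x)\to E_o(x),\qquad X(x)\wedge E_o(x)\to[X,o],\qquad [X,o]\wedge E_o(x)\to X(x).$$
Replace $q$ by the union of all CQs obtained as follows. Choose some argument positions of role atoms. At each of them, replace the term $u$ by a fresh variable $u'$, and add $E_o(u)\wedge E_o(u')$ for some nominal $o$. Each of these CQs has at most $4|q|$ variables.

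Under the intended reading, each use of the last two displayed rules is an instance of (E). If one premise is a trivial equality, the inference just repeats the other premise and can be skipped. At most two further (E) steps turn $u'$ into $u$. So a derivation of a match translates back, inference by inference, into a proof of $q$.

Conversely, take a tree proof of $q$. Call an equality *basic* if it was derived by (MP). By induction, each subproof of an equality $t=t'$ flattens into a chain of basic equalities from $t$ to $t'$. A subproof of a role atom $R(t_1,t_2)$ can be reordered so that its role inclusions come first. It then consists of a proof of some $R(s_1,s_2)$ and a chain from each $s_i$ to $t_i$.

Given a derivation of $E_o(t)$, the new rules move any $X$ from $t$ to $o$, or from $o$ to $t$. This takes constantly many steps and uses that derivation once. We can therefore simulate the proof as follows.

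- For (E) on a concept atom, move the atom along the chain.
- For $\exists R.A\sqsubseteq B$, move $A$ from $t_2$ to $s_2$, apply the axiom there, and move $B$ from $s_1$ to $t_1$.
- For a role atom of $q$, each nonempty chain contains a nominal $o$. Move $E_o$ from $o$ to both ends of the chain, and use the corresponding CQ of the union.

Each occurrence of a basic equality is used at most once. Hence the tree size grows by at most a constant factor.

*Step 2: removing derived role atoms.* Treat every Skolem function $f$ also as a role name, with facts $f(t,f(t))$ for all ground terms $t$. If $f$ stems from $A\sqsubseteq\exists R.B$, replace that axiom by $f(x,y)\wedge A(x)\to B(y)$.

Let $\sqsubseteq^*$ be the reflexive transitive closure of the role inclusions and their inverses. Drop the role inclusions. In the remaining original rule bodies and in the CQs, replace each atom $S(u,v)$ in all possible ways by one of the following:

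- $S'(u,v)$, where $S'\sqsubseteq^*S$ and $S'$ or its inverse is in $\Sigma$;
- $f(u,v)\wedge A(u)$, where $f$ stems from $A\sqsubseteq\exists R.B$ and $R\sqsubseteq^*S$;
- $f(v,u)\wedge A(v)$, where $f$ stems from $A\sqsubseteq\exists R.B$ and $R^-\sqsubseteq^*S$.

Add $\mathsf{true}\to\top(x)$. Using auxiliary predicates, split all rules into edge rules and rules without role atoms. Chains of role inclusions can be shortened to constant length. So derivations translate locally in both directions, with constant overhead.

*Step 3: removing the query.* A *forest variant* of a CQ is obtained in two stages. First identify some variables with each other or with names in $\mathsf C$, and delete duplicate role atoms. Then replace each occurrence of a name $a$ by a fresh variable $z$ with an atom $N_a(z)$. We require that the resulting role atoms form a forest.

Each forest variant can be evaluated from its leaves to its roots. This takes non-recursive edge rules and conjunctions of at most two atoms over fresh predicates, ending in $\mathsf{goal}$. Adding these rules for all CQs of the union gives a rule set $\Pi_0$.

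A match of a forest variant gives a match of the CQ. Conversely, call a match of a CQ *tame* if the role facts in its image with both ends outside $\mathsf C$ form a forest. A tame match is a match of the variant that makes the same identifications. Facts $f(t,f(t))$ lie on no cycle. So a match is tame in either of two cases:

(T1) The ABox has no cycle of length at most $g$ outside $\mathsf C$, where $g$ is the largest number of atoms in our CQs.

(T2) All terms of the match are built on names in $\mathsf C$.

So far, a derivation of $\mathsf{goal}$ in $\Pi_0$ gives a proof of $q$, with constant-factor overhead in both size and tree size. A proof of $q$ that leads to a tame match gives a derivation of $\mathsf{goal}$, with constant-factor overhead in tree size. Without nominals, Step 1 changes no inference, so the same holds for depth.

*Step 4: removing Skolem terms.* Fix a name $b$. A *fragment* is a derivation tree in $\Pi_0$ whose root and leaves are nullary atoms or atoms about $b$. It may use only terms built on $b$ and only the role facts $f(t,f(t))$. Its leaves are assumptions and need not be facts.

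Keep the edge rules for the roles of $\Sigma$ and their inverses. Replace all other rules by the local rules $\alpha\leftarrow\beta\mid\Gamma$ for which some fragment has root $\alpha$, one leaf $\beta$, and all its other leaves in $\Gamma$. Here we write $x$ for $b$. The atom $\beta$ may also belong to $\Gamma$. Fix one witnessing fragment for each such rule.

*Step 5: removing names.* Regard atoms over $\mathsf C$ as nullary predicates. For $a\in\mathsf C$, regard $r(x,a)$ and $r(a,x)$ as unary predicates. Add all instances of the rules in which some variables are replaced by names from $\mathsf C$. Such an instance of an edge rule is a local rule with the role atom as its side premise. Add the rules $N_a(a)\leftarrow\mathsf{true}\mid\emptyset$.

The result is $\Pi_Q$. Its input predicates are $\mathsf{true}$ and those that express $\Sigma$-facts. The elements of a database $D$ are taken to be names outside $\mathsf C$, and reading its facts back gives $\mathcal A_D$.

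*Property (a).* There are $O(m)$ ground unary and nullary atoms. So $\mathsf{goal}$ has an acyclic derivation graph of size $O(m)$. Replace each local rule by its fixed fragment and translate back. The resulting proof has size $O(m)$, and its terms have bounded depth.

For tree size, give each local rule one premise per leaf of its fragment. This only copies or drops side derivations, so rank and depth do not increase. The rules still have boundedly many premises, which gives the bound $c^{h+1}$. Lemma 1(2) gives the bound $(cm)^{k+1}$.

*Property (b).* Names that occur neither in $D$ nor in $\mathsf C$ can be replaced throughout the proof by a name in $\mathsf C$. By (T1), we obtain a derivation in $\Pi_0$ with $O(s)$ nodes. Cut it at all nullary atoms and all atoms about individual names.

Each piece is either an edge rule along an ABox fact or a fragment. Indeed, adjacent atoms inside a piece have equal terms or terms of the form $t,f(t)$, and there are no unary facts about Skolem terms. Contract each piece to a single inference and mark the resulting tree by Lemma 1(1). Keeping one copy of each side premise turns each contracted fragment into a local rule. Step 5 adds at most one to the rank. Contraction does not increase depth. This proves all three bounds.

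*Property (c).* Take a proof of $q$ and apply Steps 1 and 2. The variables of the match use at most $4|q|$ names. Permute the names outside $Q$ so that these lie in $\mathsf C$. Now (T2) applies, and we continue as for (b). As the domain, take the names of the ABox outside $\mathsf C$ and one additional element.

*Complexity.* Only Step 3 introduces exponentially many predicates, and an IQ has a single forest variant. It remains to test the $2^{O(p)}$ candidates $\alpha\leftarrow\beta\mid\Gamma$ in Step 4.

Add a primed copy of each predicate. For each rule, add the versions in which the head and exactly one unary or nullary premise are primed. A suitable fragment exists iff $\alpha'$ is derivable from $\{\beta'\}\cup\Gamma$ over the terms built on $b$. View predicates as states and terms as stacks, and let a nullary state change the stack freely. The test is then reachability in an alternating pushdown system, which is decidable in time $2^{\mathrm{poly}(p)}$ [11]. ∎

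### B.2 Classifying the Growth of Good Proofs

**Proof of Theorem 3.** Lemma 2(c) and (a) give $\gamma_s,\gamma_d\in O(n)$.

Call a subset-minimal $\Sigma$-ABox that entails $q$ under $\mathcal T$ a *support*. Entailment is preserved under homomorphisms that fix the names in $Q$. Hence $Q$ is UCQ-rewritable iff its supports have bounded size. In that case there are finitely many supports up to renaming, and all three measures are bounded.

Now suppose that the supports are unbounded. Call a forest *critical* if every element occurs in a fact, $\mathsf{goal}$ is derivable, and deleting any fact other than $\mathsf{true}$ destroys this. By Lemma 2(a) and (b), a critical forest represents a support.

There are arbitrarily large critical forests. To see this, represent a large support by a database $D$ as in Lemma 2(c), and unfold a derivation of $\mathsf{goal}$. Delete unnecessary facts and isolated elements until the forest is critical. Its image in $D$ still derives $\mathsf{goal}$, so it contains all facts of $D$.

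Critical forests are definable in monadic second-order logic. For any such class of bounded treewidth, the set of domain sizes is ultimately periodic [17]. A forest with $m$ elements has $O(m)$ facts. Thus, for all large $n$, some critical forest has at most $n$ facts and $\Omega(n)$ elements. Every proof from the corresponding support uses all its facts. So all three measures are $\Omega(n)$. ∎

**Proof of Lemma 4.** Let $\Pi$ have $p$ predicates and role names, and put $\lambda(\alpha)=\min(\mathrm{rk}_D(\alpha),k)$. Then $\lambda$ vanishes on facts. Every rule instance with head $\alpha$, main premise $\beta$ and side premises $\Gamma$ satisfies
$$\lambda(\alpha)\le\max\big(\{\lambda(\beta)\}\cup\{1+\lambda(\eta):\eta\in\Gamma\}\big).\tag{1}$$

*Merging.* Identify $a$ and $b$ if $\lambda(P(a))=\lambda(P(b))$ for all unary $P$. Let $D_1$ be the image of $D$ under this identification. It has at most $(k+1)^p$ elements, and $\mathsf{goal}$ is derivable in it.

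The function $\lambda$ is well defined on the atoms of $D_1$. Every fact of $D_1$ is the image of a fact of $D$, and the same holds for rule instances. For a local rule, choose any representative of the element. For an edge rule, choose a preimage of the role fact. So $\lambda$ vanishes on the facts of $D_1$ and satisfies (1) there. By induction on derivations, $\lambda\le\mathrm{rk}_{D_1}$. In particular, $\mathrm{rk}_{D_1}(\mathsf{goal})\ge k$.

*Removing short cycles.* Number the role facts of $D_1$ by $1,\dots,e$. If there are none, we are done. The matrices $U=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $V=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a free group (see [20]). Hence so do the matrices
$$X_i=U^iVU^{-i}=\begin{pmatrix}1+4i&-8i^2\\2&1-4i\end{pmatrix},\qquad1\le i\le e.$$
The absolute row sums of $X_i^{\pm1}$ are at most $13e^2$. So a nonempty reduced word of length at most $g$ evaluates to a non-identity matrix with entries of absolute value at most $(13e^2)^g$. It remains different from the identity modulo $M=(13e^2)^g+2$.

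The elements of $D_2$ are the pairs $(a,Y)$ with $a$ in $D_1$ and $Y\in\mathrm{SL}_2(\mathbb Z/M)$. Keep the nullary facts, and copy the unary facts of $a$ to all $(a,Y)$. If the $i$-th role fact is $r(a,b)$, add $r((a,Y),(b,YX_i))$ for all $Y$.

A cycle in $D_2$ never traverses the same fact twice. It therefore spells a nonempty reduced word that equals the identity modulo $M$. So the girth exceeds $g$. The projection to $D_1$ is a homomorphism. Conversely, each derivation of $P(a)$ lifts, by induction, to a derivation of $P((a,Y))$ for every $Y$, and likewise for nullary atoms. Hence $\mathsf{goal}$ has the same rank in $D_1$ and $D_2$.

Finally, $e\le p(k+1)^{2p}$, and the group has at most $M^4$ elements. So $D_2$ has polynomially many facts in $k$. ∎

**Proof of Theorem 5.** Suppose that the rank of $\Pi_Q$ is bounded by $k$. Lemma 2(c) and (a) give $\gamma_t(n)\le(c(2n+1))^{k+1}$. By Theorem 3, Case 1 or Case 2 holds.

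To evaluate $Q$ in this situation, guess which individuals play the roles of the spare names. Then guess a derivation of rank at most $k$ from the root, completing side premises before main premises. Only $O(k+1)$ atoms are pending at any time, so logarithmic space suffices.

Now suppose that the rank is unbounded. By Lemma 4 and Lemma 2(a) and (b), for each $k$ some ABox with at most $(k+2)^d$ facts entails $q$ and needs tree size at least $2^k/c$. Taking $k=\lfloor n^{1/d}\rfloor-2$ gives the lower bound of Case 3 for any $\varepsilon<1/d$. For the upper bound, unravel a proof of size $O(n)$, whose inferences have boundedly many premises. ∎

**Proof of Lemma 6.** By Appendix A, it suffices to consider unfoldings. We express their ranks as distances, make the paths run downwards, and then solve a game.

*From ranks to distances.* For a skeleton $\pi$, form a directed graph with a vertex $(v,P)$ for each node $v$ and predicate $P$. This vertex stands for $P(e(v))$, or for $P$ if it is nullary. Add the following edges of weight $0$:

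- edges in both directions between vertices of a parent and a child that stand for the same atom;
- for each instance of an edge rule along the role fact between a parent and a child, an edge from its head to its premise;
- an edge from $(v,P)$ to $(v,\mathsf{true})$ if $v$ is a leaf labeled $P$.

A *selection* at $v$ is a set of further edges of weight $0$ or $1$ among the vertices of $v$. For every local rule $\alpha\leftarrow\beta\mid\Gamma$, it must contain $\alpha\to\beta$ with weight $0$, or $\alpha\to\eta$ with weight $1$ for some $\eta\in\Gamma$.

**Claim 1.** The rank of $\mathsf{goal}$ in $D_\pi$ is the maximum, over all selections at all nodes, of the distance from $\mathsf{goal}$ to $\mathsf{true}$ at the root.

*Proof of claim.* Vertices that stand for the same atom are connected with weight $0$. Given any selections and any derivation, follow the derivation from its root to a leaf, taking a selected premise at each local rule. This gives a path to $\mathsf{true}$ whose weight is at most the rank of the derivation.

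Conversely, select all edges $\alpha\to\alpha'$ of weight $b\in\{0,1\}$ with $\mathrm{rk}(\alpha)\le b+\mathrm{rk}(\alpha')$. By the definition of rank, these sets are selections. All edges of the graph now satisfy this inequality. So the distance is at least the rank. ∎

Skeletons with selections are generated by a regular tree grammar with $2^{\mathrm{poly}(p)}$ productions, each with at most $p+1$ children. A production specifies the selection at a node, the edges to and from its children, and the edge to $\mathsf{true}$ if the node is a leaf.

*Making paths run downwards.* For a pair $x=(P,P')$ of predicates, let $\delta_v(x)$ be the distance from $(v,P)$ to $(v,P')$ using only the productions at and below $v$. A *route* for $x$ is a simple path between these vertices with two kinds of steps. A step is either an edge of the production at $v$, or a *jump* from $(w,P_1)$ to $(w,P_2)$ for a child $w$. We denote this jump by $(w,y)$, where $y=(P_1,P_2)$, and give it weight $\delta_w(y)$. Then $\delta_v(x)$ is the least weight of a route for $x$. Routes have at most $L=p(p+2)$ steps.

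The set of pairs with $\delta_v(x)=0$ can be computed bottom-up, and we store it in the nonterminal. Each production then determines which steps have positive weight. For a jump $j$ in a route $\rho$, let $b(\rho,j)=1$ if another step of $\rho$ has positive weight, and $b(\rho,j)=0$ otherwise. With $\max\emptyset=0$, define
$$\delta'_v(x)=\min_{\rho}\ \max_{j=(w,y)\in\rho}\big(b(\rho,j)+\delta'_w(y)\big).$$

We show $\delta'\le\delta\le L^{\delta'+1}$ by induction on the tree. The first inequality follows from a route of least weight. For the second, assume that $\delta'_v(x)$ is finite and take a route that attains it.

- If at most one step has positive weight, that step is an edge of weight $1$ or a jump with $\delta'_w(y)\le\delta'_v(x)$. The bound follows.
- Otherwise, all jumps satisfy $\delta'_w(y)\le\delta'_v(x)-1$. Each of the at most $L$ steps then has weight at most $L^{\delta'_v(x)}$.

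It thus suffices to decide whether $\delta'$ is bounded for the pair $(\mathsf{goal},\mathsf{true})$ at the root.

We remove the inner maximum by a second annotation. A *move* leads from a pair at a node to a pair at one of its children, and has weight $0$ or $1$. Extend each production by a set of moves with the following property. For every route $\rho$ for $x$ that has a jump, the set contains a move from $x$ to some jump $j$ of $\rho$, with weight $b(\rho,j)$. There are still $2^{\mathrm{poly}(p)}$ productions, and they can be listed within the time bound.

Call a pair *final* in a production if it has a route without jumps. In an annotated tree, let $\mathrm{val}(x)$ be the least weight of a sequence of moves from $x$ at the root to a final pair. Following optimal routes shows that $\mathrm{val}\le\delta'$ for every annotation. Choosing a maximizing jump in every route gives equality. So $\Pi$ has bounded rank iff $\mathrm{val}(\mathsf{goal},\mathsf{true})$ is bounded over all annotated trees.

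*The game.* There are two players, Builder and Pathfinder. Builder picks a start nonterminal $z$, and we put $S=\{(\mathsf{goal},\mathsf{true})\}$. In each round, Builder picks a production for $z$. If $S$ contains a pair that is final in it, Pathfinder wins. Otherwise, Pathfinder picks a child and a set of the production's moves from $S$ to that child. Then $z$ becomes the nonterminal of the child, and $S$ becomes the set of targets of these moves.

A player who cannot move loses. Pathfinder wins an infinite play if no infinite sequence of consecutive picked moves has infinite weight.

**Claim 2.** Pathfinder has a winning strategy iff $\mathrm{val}(\mathsf{goal},\mathsf{true})$ is bounded.

*Proof of claim.* Suppose that the bound is $k$. Pathfinder maintains costs $\kappa\colon S\to\{0,\dots,k\}$, initially $0$, such that every finite tree generated from $z$ satisfies
$$\min_{x\in S}\big(\kappa(x)+\mathrm{val}(x)\big)\le k.\tag{2}$$
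Suppose that no pair in $S$ is final in Builder's production. For each child $i$, let $\kappa_i(y)$ be the minimum of $\kappa(x)+b$ over all moves of weight $b$ from some $x\in S$ to $y$ at that child. Let $S_i=\{y:\kappa_i(y)\le k\}$.

Some child satisfies (2) with $S_i$ and $\kappa_i$. Otherwise, counterexamples for all children would combine into a counterexample for $z$. Pathfinder picks this child and the moves that attain the minima on $S_i$. Along picked moves, the cost increases by exactly their weight. Since it never exceeds $k$, Pathfinder wins.

Conversely, the winning condition is $\omega$-regular. So if Pathfinder wins, he has a winning strategy with a finite number $\mu$ of states, including the position [18]. Suppose that a sequence of picked moves has weight greater than $\mu p^2$. Then two of its moves of weight $1$ start from the same pair, in rounds that begin in the same state. Builder can repeat the part of the play between them forever and win, a contradiction.

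Now let Builder play along any finite annotated tree. The play is finite, so it reaches a final pair. The value of the tree is therefore at most $\mu p^2$. ∎

A Büchi automaton with $O(p^2)$ states recognizes the infinite plays that Pathfinder loses, by guessing the offending sequence. Determinizing it gives a parity game with $2^{\mathrm{poly}(p)}$ positions and $O(p^2)$ priorities. This game can be solved in time $2^{\mathrm{poly}(p)}$ [18]. ∎

**Proof of Theorem 7.** *Upper bounds.* By Theorem 5, polynomial growth is decided by applying Lemma 6 to $\Pi_Q$.

For boundedness, define a program $\Pi'_Q$ as follows. Replace each local rule $\alpha\leftarrow\beta\mid\Gamma$ by $\alpha\leftarrow\mathsf{true}\mid\Gamma\cup\{\beta\}$. Replace the head $P(x)$ of each edge rule by a fresh $\hat P(x)$, and add $P(x)\leftarrow\mathsf{true}\mid\{\hat P(x)\}$. The rank of $\mathsf{goal}$ in $\Pi'_Q$ is its least derivation depth in $\Pi_Q$.

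If this depth is bounded, then so is $\gamma_t$, by Lemma 2(c) and (a). Conversely, if $\gamma_t$ is bounded, Lemma 2(a) and (b) bound the depth on unfoldings, and hence on all databases. So Lemma 6 applies again.

*Lower bounds.* First-order rewritability coincides with UCQ-rewritability in $\mathcal{ELI}$. It is ExpTime-hard for $\mathcal{EL}$ with IQs and 2ExpTime-hard for $\mathcal{ELI}$ with CQs [8, Theorem 5]. The CQs can be made Boolean by marking the answer variables with fresh concept names in $\Sigma$ and quantifying them.

Given such an OMQ $Q$, replace every concept name $B$ on the right-hand side of an axiom by a fresh $B'$. Add $B'\sqsubseteq B''$ and $B'\sqcap B''\sqsubseteq B$. The new OMQ $Q^\circ$ is entailed by the same $\Sigma$-ABoxes. So if $Q$ is UCQ-rewritable, then $Q^\circ$ is in Case 1.

Otherwise, $\Pi'_Q$ has unbounded rank. Apply Lemma 4 to it and use the depth bound in Lemma 2(b). This gives ABoxes of size $k^{O(1)}$ that entail $q$, and on which every proof for $Q$ has depth $\Omega(k)$.

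Consider a tree proof for $Q^\circ$ of size $s$, in which all atoms $\top(t)$ are leaves. Every derived atom $B(t)$, for an original concept name $B$, has two disjoint subproofs of $B'(t)$. Always keeping the smaller one yields a proof for $Q$. A role atom is either a leaf or derived directly from a concept atom. So along any branch, the size of the corresponding original subproof halves at least every second step. The depth is thus $O(\log s)$. It follows that $s\ge2^{\Omega(k)}$, and $Q^\circ$ is in Case 3. ∎

### B.3 Changing the Deriver or the Rules

**Proof of Theorem 8.** We may assume that $\mathcal T\not\models\top\sqsubseteq G$. Let $\mathcal M$ be the class of subset-minimal $\Sigma$-ABoxes that are directed trees and entail $G$ at the root. By unraveling, every $\Sigma$-ABox that entails $G(a)$ receives a homomorphism from a member of $\mathcal M$ that sends the root to $a$. The OMQ is rewritable into linear Datalog iff $\mathcal M$ has bounded pathwidth [19]. For rooted trees, bounded pathwidth is equivalent to having markings of bounded rank [14].

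A *type* is a set of concept names of $Q$ that contains $\top$ and is closed under consequence with respect to $\mathcal T$. Let $\mathcal H$ be the structure whose elements are the types, where $A$ holds at $t$ iff $A\in t$. A role atom $r(t,u)$ holds iff $B\in t$ for all axioms $\exists r.A\sqsubseteq B$ with $A\in u$. The Skolem function of $A\sqsubseteq\exists r.B$ maps every element to the closure of $\{B\}$. Then $\mathcal H\models\mathcal T^s$. Consequently, the entailed types in a tree ABox can be computed from the leaves upwards.

*Part 1.* Introduce a name $X_t$ for each type $t$. Add all axioms of the forms
$$B\sqsubseteq X_t,\qquad X_t\sqsubseteq B,\qquad X_t\sqcap X_u\sqsubseteq X_v,\qquad\exists r.X_t\sqsubseteq X_u$$
that follow from $\mathcal T$ when each $X_t$ is read as the conjunction of $t$. This reading shows that the extension is conservative.

In a marked member of $\mathcal M$, derive at each node the name of its entailed type. Start with the contribution of the main child, or with $\top$ at a leaf. Conjoin the other children's contributions and the concept facts as side premises. The rank of this derivation exceeds that of the tree by at most a constant.

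Its homomorphic image in an ABox with $n$ facts is a derivation of bounded rank over $O(n)$ atoms. Lemma 1(2) gives a tree proof of polynomial size.

*Part 2.* We first construct a gadget for conjunction, as in [19]. In a member of $\mathcal M$, color each inner node $b$ by a pair $(t_b,Z_b)$. Here $t_b$ is its entailed type. The set $Z_b$ contains the types $u\subseteq t_b$ such that $G$ is no longer entailed at the root when the facts of the subtree at $b$ are replaced by $\{A(b):A\in u\}$. By minimality, $Z_b$ contains the least type.

Suppose that no node has two incomparable descendants of its own color. Then the nodes of the root's color lie on one branch. Make that branch main and recurse into the remaining subtrees, which have fewer colors. The resulting rank is at most the number of colors. Since ranks in $\mathcal M$ are unbounded, some $F\in\mathcal M$ has a node $b$ with incomparable descendants $b_1,b_2$, all three of the same color $(t,Z)$.

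Remove the subtrees at $b_1$ and $b_2$ from the subtree at $b$, leaving $b_1$ and $b_2$ as open leaves. This piece computes a monotone function $\varphi$ from the types at $b_1,b_2$ to the type at $b$. We have $\varphi(t,t)=t$. By the definition of the colors, both $f_1(u)=\varphi(u,t)$ and $f_2(u)=\varphi(t,u)$ map $Z$ into $Z$.

Choose $t_0$ in a terminal strongly connected component of the graph that $f_1$ and $f_2$ induce on $Z$. For $i=1,2$, some composition of these maps that applies $f_i$ first fixes $t_0$. By taking powers, we can give both compositions the same length $j$.

Stack copies of the piece into a complete binary tree of depth $j$. The two compositions describe the branches to two different open leaves. Attach a copy of the subtree at $b_1$ to all other open leaves. The resulting gadget computes a monotone function $\psi$ with
$$\psi(t,t)=t,\qquad\psi(t_0,t)=\psi(t,t_0)=t_0,\qquad\psi(t_0,t_0)\subseteq t_0.$$

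We use the following pebbling bound. There are acyclic graphs with $O(n)$ vertices, one sink and in-degree at most two that need $\Omega(n/\log n)$ black pebbles [21]. Given a truth assignment with true sources and a false sink, consider the problem of finding a false vertex whose predecessors are all true. Up to an additive constant, its query complexity is at least the reversible pebbling number [12], and hence at least the black pebbling number.

Build $\mathcal A_n$ from such a graph, with one individual per vertex. Attach a copy of the subtree at $b_1$ to each source. Connect every other vertex to its predecessors by a copy of the gadget, using a single predecessor twice if necessary. Place the part of $F$ outside the subtree at $b$ on top of the sink, and call its root $a$. This ABox has $O(n)$ facts and entails $G(a)$.

A truth assignment as above interprets the individuals in $\mathcal H$. True vertices denote $t$, and false vertices denote $t_0$. The other individuals of each copy denote the types computed upwards within that copy. Names outside $\mathcal A_n$ denote a fixed type. This interpretation has three properties.

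- The value of each name depends on at most two vertices.
- $G(a)$ is false, because $t_0\in Z$.
- Every false ABox fact lies in the gadget of a false vertex whose predecessors are true.

Now take a tree proof of width $w$ and size $s\ge2$. We search for a false leaf, maintaining a connected part of the proof with a false root. All premises that have been cut off from this part are known to be true.

Choose a node $v$ whose removal leaves components of at most half the size of the part. At most $2w$ queries determine the truth of $v$ and of its premises. If $v$ is true, cut it off and continue with the component of the root. If $v$ is a false leaf, stop. Otherwise, soundness gives a false premise of $v$, and we continue with its component.

A false leaf is an ABox fact, since $\mathcal H\models\mathcal T^s$. It identifies a solution of the search problem. Hence $2w(\log s+1)\in\Omega(n/\log n)$, which proves the bound. ∎

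**Proof of Theorem 9.** For each derived predicate $P$, add a rule $\mathsf{goal}\leftarrow P(x),M_P(x)$ with a fresh input predicate $M_P$, omitting $x$ if $P$ is nullary. It now suffices to consider proofs of $\mathsf{goal}$.

We encode inputs by binary databases. For each rule $\rho$, introduce a unary input predicate $B_\rho$, and a role name $e_{\rho,y}$ for each variable $y$ of $\rho$. A database $D$ represents an input $I(D)$. This input contains $R(a_1,\dots,a_j)$ whenever $R(y_1,\dots,y_j)$ is an input atom of some rule $\rho$ and
$$D\models\exists z.\ B_\rho(z)\wedge\textstyle\bigwedge_i e_{\rho,y_i}(z,a_i).$$

Substitute these definitions into the rules of $\Delta$ in all possible ways. Replace each resulting rule by all its variable identifications whose role atoms form a forest. Delete duplicate role atoms, but keep duplicate derived atoms. Evaluate each body from its leaves as in Step 3 of Lemma 2, with the head variable as a root and nullary predicates for the other components. Include each conjunction with both choices of main premise.

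This gives a program $\Pi$ with exponentially many predicates. A derivation in $\Pi$ over $D$ yields a proof tree in $\Delta$ over $I(D)$ that is larger by at most a constant factor. The converse holds whenever the girth of $D$ exceeds the size of all substituted bodies.

Suppose that $\Pi$ has unbounded rank. Lemmas 4 and 1(1) give inputs $I(D)$ of size $k^{O(1)}$ on which $\mathsf{goal}$ is derivable but needs proof trees of size $\Omega(2^k)$. This is the second case.

Suppose that $\Pi$ has bounded rank, and let $\Delta$ derive $\mathsf{goal}$ from an input $J$ with $n$ facts. For each of the $O(n)$ derivable atoms, choose a rule instance that derives it at the earliest stage. For each chosen instance of a rule $\rho$, create a fresh element $z$ with the fact $B_\rho(z)$. Add $e_{\rho,y}(z,a)$ whenever the instance maps $y$ to $a$.

The resulting database $D$ has $O(n)$ elements, and $I(D)\subseteq J$. Each chosen instance is simulated by the rule in which all the variables $z$ are identified, whose role atoms form a star. So $\Pi$ derives $\mathsf{goal}$ in $D$. Lemma 1(2) gives a derivation of polynomial size, and hence a polynomial proof tree over $J$.

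Finally, Lemma 6 distinguishes the two cases in doubly exponential time. ∎
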